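# What maximum likelihood estimates in a multivariate log-concave mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of log-concave densities are used to cluster multivariate data, although their components need not be identifiable. We determine which components maximum likelihood selects. We work in any dimension $d\ne4$, with a fixed number of components. The likelihood is maximized globally, subject to an exponential envelope and to local Lipschitz bounds on the component log densities. No further smoothness is assumed.

Let $p=d/(d+4)$ for $d\le3$ and $p=1-2/d$ for $d\ge5$. We prove that the estimator approaches the set of decompositions of the true density that maximize a deterministic curvature functional, and that the log-likelihood ratio divided by $n^p$ converges to the maximum value. For $d\ge5$ the functional is explicit up to a constant. For $d=2,3$ it is defined by a white noise problem and lies between two explicit bounds.

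Two consequences follow when the restrictions are loose enough. For a mixture of distinct Gaussians with proportional covariance matrices, maximum likelihood based on $n$ unlabelled and $m$ labelled observations is consistent for the components if and only if $m/n^p\to\infty$. The labelled observations alone would suffice whenever $m\to\infty$. Secondly, a mixture fitted to a single Gaussian has components that remain distinct in the limit.

## 1 Introduction

### 1.1 Motivation

Cule (2009, Section 4.4) and Cule, Samworth, and Stewart (2010) proposed clustering data in $\mathbb R^d$ by fitting a density $\sum_{j=1}^k\pi_jf_j$ with log-concave components, and then applying the plug-in Bayes rule. This extended proposals of Chang and Walther (2007) and Eilers and Borgdorff (2007), and it improved on a Gaussian mixture for a bivariate breast cancer dataset.

The output of this method depends on the individual components, which the distribution of the data may not determine. A Gaussian mixture, for example, has an infinite-dimensional family of log-concave decompositions, all with the same expected log-likelihood. It is therefore unclear what the fitted clusters estimate.

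We show that the empirical likelihood breaks the tie in a predictable way. A component whose log density is strongly curved can be perturbed on small scales while remaining log-concave, and so can fit some of the sampling noise. Summed over many small cells, the gain in log-likelihood near a decomposition $g$ is asymptotically $n^pJ(g)$, with $J$ deterministic. Maximum likelihood selects the decompositions with the greatest capacity to overfit.

### 1.2 Earlier work

For a single log-concave density, global rates of convergence were obtained by Kim and Samworth (2016) and Kur, Dagan, and Rakhlin (2019). For mixtures, Hu, Wu, and Yao (2016) established existence of a constrained maximum likelihood estimator and consistency for the mixture density. Samworth (2018, Section 10.2) singles out identifiability as the main difficulty. Balabdaoui and Doss (2018) avoid it by using two translates of a symmetric univariate density, and Boedihardjo and Xie (2026) study one obstruction to it. Walther (2009) lists the choice of $k$ as an open problem. To our knowledge, the limit of the fitted components in the multivariate model has not been described.

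Several ideas are borrowed. Selection by a second-order limit is familiar in the calculus of variations (Anzellotti and Baldo, 1993), and our local problem is modelled on stochastic homogenization (Dal Maso and Modica, 1986). For regression with one convex function and $d\ge5$, Cheng and Zhang (2026) express the leading overfitting term through the $d$th root of the Hessian determinant, and they also average over translations. The additional difficulty with a mixture is that only the sum of the components is controlled at a polynomial rate. The individual components may be nonsmooth, have singular Hessians or vanish.

### 1.3 Outline

Section 2 defines the model and the functional $J$, and states the main theorem. Section 3 contains the proof. Section 4 gives applications to partially labelled data and to the choice of $k$.

## 2 Log-concave mixtures

### 2.1 Basic definitions

Throughout, $d\ne4$ and

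$$
(p,q)=\Big(\frac d{d+4},\frac{2d}{d+4}\Big)\ \text{ if } d\le3,\qquad (p,q)=\Big(1-\frac2d,\,1\Big)\ \text{ if } d\ge5.
$$

We write $|U|$ for Lebesgue measure, $\mathbb B_r$ for the closed ball of radius $r$ about the origin, and $h(f,f')=\|\sqrt f-\sqrt{f'}\|_2$. The inequality $\nabla^2u\preceq B$ is understood in the sense of distributions. For constant $B$, it says that $x^TBx/2-u(x)$ is convex. Constants $C$ may change from line to line.

We record a mixture as $g=(g_1,\dots,g_k)$, where $g_j=\pi_jf_j$, and set $\bar g=\sum_jg_j$. Some restriction is needed, because the mixture likelihood is unbounded. Fix $c>0$, and let $\Theta=\Theta_k$ consist of all $g$ with $\int\bar g=1$ such that:

**(L)** each $g_j$ is either identically zero or equal to $e^{-\varphi_j}$, where $\varphi_j:\mathbb R^d\to\mathbb R$ is convex and $cr$-Lipschitz on $\mathbb B_r$ for $r=1,2,\dots$;

**(E)** $\bar g(x)\le ce^{-\|x\|/c}$ for all $x$.

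This adapts the Lipschitz class of Cule (2009, Section 5.4.1) to unbounded supports. There is no lower bound on the weights. By the Arzelà–Ascoli theorem, $\Theta$ is compact in the supremum norm. By (E), the distance $\|g-g'\|_1=\sum_j\int|g_j-g_j'|$ induces the same topology.

We assume that $X_1,\dots,X_n$ are iid with density $f=\bar g^0$, where $g^0\in\Theta$ and $f(x)\le\frac12ce^{-\|x\|/c}$. Any mixture of $k$ Gaussians satisfies this for all large $c$. Define

$$
\nu_n(v)=\sum_{i=1}^nv(X_i)-n\int vf,\qquad
\Lambda_n(g;U)=\sum_{i:X_i\in U}\log\frac{\bar g}f(X_i)-n\int_U(\bar g-f).
$$

The second expression is additive in $U$, and we also use it for unnormalized $g$. For bounded $U$ and $v=\mathbb 1_U\log(\bar g/f)$,

$$
\Lambda_n(g;U)=\nu_n(v)-n\int(e^v-1-v)f. \tag{2.1}
$$

On $\Theta$, the log-likelihood ratio is $\Lambda_n(g)=\Lambda_n(g;\mathbb R^d)$. It is continuous, so a maximum likelihood estimator exists.

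### 2.2 Entropy and chaining

The entropy of a class is the logarithm of its $\epsilon$-covering number. We use three standard facts; see Bronshtein (1976) and van der Vaart and Wellner (1996, Sections 2.2 and 2.7).

**(T1)** The functions $y$ on a unit cube with $|y|\le a$, $\|\nabla y\|\le a$ and $\nabla^2y\preceq aI$ have supremum norm entropy at most $(Ca/\epsilon)^{d/2}$.

**(T2)** Let $d\le3$. Suppose a centred process has sub-Gaussian increments in a metric with entropy at most $(a/\epsilon)^{d/2}$. Then its largest increment over distances at most $\sigma$ has expectation at most $Ca^{d/4}\sigma^{1-d/4}$.

**(T3)** Let $d\ge5$. Suppose a class has entropy at most $(a/\epsilon)^{d/2}$ in the empirical $L_2$ norm of $n$ points. Then the supremum of its Rademacher sums has expectation at most $Can^{1-2/d}$.

The last two are Dudley's bound, with the chaining stopped at $an^{-2/d}$ in (T3). When $a=\alpha\sqrt n$ and $\sigma=sn^{p/2}$ in (T2), the entropy at $\sigma$ and the expected increment are bounded respectively by

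$$
(\alpha/s)^{d/2}n^p\qquad\text{and}\qquad C\alpha^{d/4}s^{1-d/4}n^p. \tag{2.2}
$$

For convex $\varphi$, mollification gives

$$
\nabla^2e^{-\varphi}\preceq e^{-\varphi}\nabla\varphi\nabla\varphi^T. \tag{2.3}
$$

Thus on any fixed ball, $\{\bar g:g\in\Theta\}$ has supremum norm entropy at most $(C/\epsilon)^{d/2}$.

For a positive semidefinite matrix $B$ and an open parallelepiped $Q$, let $\mathscr C(B,Q)$ be the convex set of continuous functions $u$ on $\mathbb R^d$ with compact support in $Q$ and $\nabla^2u\preceq B$. If $B$ is singular, such a function is concave along some direction, so $\mathscr C(B,Q)=\{0\}$.

**Lemma 2.1.** *The class $\mathscr C(B,Q)$ is uniformly bounded. Its supremum norm entropy is at most $C|Q|(\det B)^{1/2}\epsilon^{-d/2}$, where $C$ depends only on $d$.*

*Proof.* By a linear change of variables, take $B=I$. Let $w$ be the minimal width of $Q$. Along a line in the corresponding direction, $u''\le1$ and $u$ vanishes outside an interval of length $w$. Hence $|u|\le w^2$. Together with $\nabla^2u\preceq I$, this gives $\|\nabla u\|\le Cw$.

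Since $Q$ contains a ball of radius $w/C$, it can be covered by $C|Q|/w^d$ cubes of side $w$. By (T1), each contributes entropy at most $(Cw^2/\epsilon)^{d/2}$. □

### 2.3 A local problem

If $d\le3$, let $Z$ be Gaussian white noise on $\mathbb R^d$, and set
$$G(u)=Z(u)-\tfrac12\|u\|_2^2.$$
If $d\ge5$, let $\Pi$ be a Poisson process of unit intensity, and set
$$G(u)=Z(u)=\sum_{x\in\Pi}u(x)-\int u.$$
For a tuple $\mathbf B=(B_1,\dots,B_k)$ of positive semidefinite matrices, put $\mathscr C(\mathbf B,Q)=\sum_j\mathscr C(B_j,Q)$ and

$$
V(\mathbf B,Q)=\mathbb E\sup_{u\in\mathscr C(\mathbf B,Q)}G(u),\qquad
\gamma(\mathbf B)=\sup_Q\frac{V(\mathbf B,Q)}{|Q|}.
$$

We take separable versions of all processes. Write $\kappa_d=\gamma(I)$ for the value at a single identity matrix.

**Proposition 2.2.** *For every $Q$, we have $V(\mathbf B,LQ)/|LQ|\to\gamma(\mathbf B)$ as $L\to\infty$. The function $\gamma$ is Borel, $\gamma(t\mathbf B)=t^q\gamma(\mathbf B)$ for $t>0$, and $0<\kappa_d<\infty$. Moreover,*

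$$
\kappa_d\Big\{\sum_j(\det B_j)^{1/d}\Big\}^q\le\gamma(\mathbf B)\le\kappa_d\Big(\det\sum_jB_j\Big)^{q/d}. \tag{2.4}
$$

*The bounds coincide when the $B_j$ are proportional. For $d\ge5$, the lower bound is always an equality.*

*Proof.* Convexity is a local property, so perturbations supported in disjoint open sets can be added. Thus $V$ is superadditive in the domain. For any parallelepiped $Q'$, disjoint translates of $Q'$ fill all but a vanishing fraction of $LQ$. This proves the limit.

For $d\ge5$, homogeneity follows from the linearity of $G$. For $d\le3$, the isometry $u\mapsto\lambda^{d/2}u(\lambda\,\cdot)$ multiplies Hessians by $\lambda^{(d+4)/2}$ and volumes by $\lambda^{-d}$, which gives the exponent $q$. Volume-preserving linear maps preserve the law of $G$. Therefore $\gamma(B)=\kappa_d(\det B)^{q/d}$ for a single matrix.

The function $\gamma$ is monotone and homogeneous, and depends only on the nonsingular $B_j$. It is therefore continuous on each set of tuples with a given pattern of nonsingular entries, and hence Borel.

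Testing with $\pm t\psi$, for a smooth bump $\psi$ and small $t$, shows that $\kappa_d>0$. For $d\ge5$, symmetrization, Lemma 2.1 and (T3) give
$$V(I,Q)\le C|Q|^{2/d}\,\mathbb E\{\Pi(Q)^{1-2/d}\}\le C|Q|.$$
For $d\le3$, let $T$ be the supremum of $Z(u)$ over $u\in\mathscr C(I,Q)$ with $\|u\|_2^2\le|Q|$. Then $\mathbb ET\le C|Q|$ by (T2), and $\operatorname{var}T\le|Q|$. The class is convex and contains zero, so $Z(u)\le T\max(1,\|u\|_2|Q|^{-1/2})$ throughout it. Hence $G(u)\le T+T^2/(2|Q|)$, and $\kappa_d<\infty$.

The upper bound in (2.4) follows from $\mathscr C(\mathbf B,Q)\subseteq\mathscr C(\sum_jB_j,Q)$. For the lower bound, discard the singular matrices, and choose $\lambda_j\propto(\det B_j)^{1/d}$ with sum one. Concavity of $G$ gives $\gamma(\mathbf B)\ge\sum_j\lambda_j\gamma(B_j/\lambda_j)$, as required. When $G$ is linear, $V(\mathbf B,Q)=\sum_jV(B_j,Q)$, so equality holds. □

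### 2.4 Main theorem

Let $\mathscr D=\{g\in\Theta:\bar g=f\}$ be the compact set of decompositions of $f$. By Alexandrov's theorem, a convex function has a second-order Taylor expansion almost everywhere. Using these pointwise Hessians, define for $g\in\mathscr D$

$$
w_j=g_j/f,\qquad B_j=w_j\nabla^2\varphi_j,\qquad J(g)=\int f^p\,\gamma(B_1,\dots,B_k),
$$

with $B_j=0$ if $g_j=0$. In particular, for $d\ge5$,

$$
J(g)=\kappa_d\sum_{j=1}^k\int f^{-2/d}g_j\,\{\det(-\nabla^2\log g_j)\}^{1/d}.
$$

The functional $J$ is bounded. Indeed, $q\le1$ gives $\gamma(\mathbf B)\le\kappa_d(1+\sum_j\Delta\varphi_j)$, condition (L) gives $\int_{\mathbb B_r}\Delta\varphi_j\le Cr^d$, and $f$ decays exponentially.

**Theorem 2.3.** *Let $d\ne4$ and $k\ge1$, and make the assumptions of Section 2.1. Then $J$ is upper semicontinuous on $\mathscr D$, so its set $\mathscr M$ of maximizers is nonempty and compact. As $n\to\infty$,*

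$$
n^{-p}\max_{g\in\Theta}\Lambda_n(g)\xrightarrow{p}\max_{g\in\mathscr D}J(g).
$$

*If $\widehat g_n\in\Theta$ maximizes $\Lambda_n$ to within $o_p(n^p)$, then*

$$
\min_{g\in\mathscr M}\|\widehat g_n-g\|_1\xrightarrow{p}0.
$$

## 3 Convergence of the maximum likelihood estimator

We prove matching bounds for the likelihood near an arbitrary $g\in\mathscr D$. "With high probability" means with probability tending to one. Put $\delta_n=n^{(p-1)/2}$.

### 3.1 Technical preliminaries

The first lemma disposes of distant densities and of the tails.

**Lemma 3.1.** *There are constants $C_0,c_1>0$ such that, for each fixed $\epsilon>0$ and each sufficiently large fixed $R$, the following hold with high probability for all $g\in\Theta$:*

1. *$\Lambda_n(g)<0$ if $h(\bar g,f)\ge C_0\delta_n$;*
2. *$\Lambda_n(g)\le-c_1n\epsilon^2$ if $h(\bar g,f)\ge\epsilon$;*
3. *$\Lambda_n(g;\mathbb B_R^c)\le\epsilon n^p$.*

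*Proof.* Theorem 1 of Wong and Shen (1995) provides universal constants $c_1,\dots,c_4>0$ with the following property. Suppose a class of densities has Hellinger bracketing entropy $H_B$ satisfying
$$\int_{\delta^2/2^8}^{\sqrt2\delta}H_B^{1/2}(t/c_3)\,dt\le c_4\sqrt n\,\delta^2.$$
Then, with probability at least $1-4e^{-c_2n\delta^2}$, every member at distance at least $\delta$ from $f$ has log-likelihood ratio at most $-c_1n\delta^2$. When $H_B(t)\le(a/t)^{d/2}$, the condition holds if

$$
\delta^2\ge Ca^q\delta_n^2. \tag{3.1}
$$

On the unit cube at $z\in\mathbb Z^d$, inequality (2.3) shows that $\sqrt{g_j}$ satisfies (T1) with $a_z=C(1+\|z\|)^2e^{-\|z\|/(2c)}$. Approximate it there to accuracy $t\sqrt{a_z}$. Combining cubes and components gives brackets for $\bar g\mathbb 1_U$ of Hellinger size $Ct$. The logarithm of their number is at most $Ct^{-d/2}\sum a_z^{d/4}$, summed over the cubes meeting $U$. Taking $U=\mathbb R^d$ proves the first two claims.

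For $U=\mathbb B_R^c$, set
$$\rho_g=(\bar g\mathbb 1_U+f\mathbb 1_{U^c})/\mu_g,\qquad \mu_g=1+\int_U(\bar g-f).$$
Since $\log\mu_g\le\mu_g-1$, the log-likelihood ratio of $\rho_g$ is at least $\Lambda_n(g;U)$. For large $R$ we have $\mu_g\in[1/2,2]$, so normalization enlarges brackets only by a constant factor. These densities therefore have $H_B(t)\le(a(R)/t)^{d/2}$, where $a(R)\to0$.

Adjoin a point to the sample space. Give it mass $\delta^2=\epsilon\delta_n^2/2$, and multiply $\rho_g$ by $1-\delta^2$. All the resulting densities are at distance at least $\delta$ from $f$, and (3.1) holds for large $R$. Hence, with high probability, $\Lambda_n(g;U)\le-n\log(1-\delta^2)\le\epsilon n^p$ for all $g$. □

The next lemma says that a deterministic shift cannot raise the local gain above $\gamma$. This is why no smoothness of $f$ is needed.

**Lemma 3.2.** *Let $d\le3$, let $Q$ be a cube and let $v\in L_2(Q)$. Then*
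$$\mathbb E\sup_{u\in\mathscr C(\mathbf B,Q)}G(u+v)\le\gamma(\mathbf B)|Q|.$$

*Proof.* If all $B_j$ are singular, the left side is $-\|v\|_2^2/2$. Suppose then that $B_1$ is nonsingular, take $Q=(0,L)^d$, and denote the left side by $T$. For a large integer $r$, let $Q'=(r+1)Q$ and

$$
\Phi(y)=\mathbb E\sup_{u\in\mathscr C(\mathbf B,Q')}\{Z(u)-\tfrac12\|u+y\|_2^2\}.
$$

This is a continuous concave function on $L_2(Q')$. For $t\in Q$, let $v_t$ be the sum of the translates of $v$ by $t+Lz$, with $z\in\{0,\dots,r-1\}^d$. Optimizing separately on these cubes gives $\Phi(v_t)\ge r^dT$. By concavity, the average $\bar v$ of the $v_t$ satisfies $\Phi(\bar v)\ge r^dT$.

The function $\bar v$ is bounded uniformly in $r$, and equals a constant $\mu$ on $(L,rL)^d$. Fix $\theta\in(0,1)$. Choose a smooth function with compact support in the open unit cube, within $L_2$ distance $\theta$ of one there, and let $\psi$ be its dilation to $Q'$. For large $r$, we have $\mu\psi\in\mathscr C(\theta B_1,Q')$, and $e=\bar v-\mu\psi$ satisfies $\|e\|_2^2\le C\theta^2|Q'|$.

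For $u\in\mathscr C(\mathbf B,Q')$, the function $u'=(u+\mu\psi)/(1+\theta)$ lies in the same class, and
$$\|u+\bar v\|_2^2\ge(1+\theta)\|u'\|_2^2-\|e\|_2^2/\theta.$$
Since $\mathbb EZ(\psi)=0$, it follows that
$$r^dT\le\{(1+\theta)\gamma(\mathbf B)+C\theta\}|Q'|.$$
Let $r\to\infty$ and then $\theta\to0$. □

We pass to white noise by a smooth maximum argument, as in Chatterjee (2005) and Chernozhukov, Chetverikov, and Kato (2013).

**Lemma 3.3.** *Let $d\le3$. Suppose the classes $\mathscr V_n$ have supremum norm entropy at most $(C/\epsilon)^{d/2}$, and that their members satisfy $\|v\|_\infty\le a_n\to0$ and $\int v^2f\le C\delta_n^2$. For any deterministic $\psi_n:\mathscr V_n\to[0,\infty)$,*

$$
\sup_{\mathscr V_n}\{\nu_n(v)-\psi_n(v)\}\le\mathbb E\sup_{\mathscr V_n}\{\sqrt nZ(v\sqrt f)-\psi_n(v)\}+o_p(n^p).
$$

*Proof.* Fix $s>0$. Partition $\mathscr V_n$ into $N$ sets of supremum norm diameter at most $s\delta_n$, where $\log N=O(n^p)$. In each, choose $v_j$ minimizing $\psi_n$ to within one. By Hoeffding's inequality and (2.2), replacing the left side by $Y=\max_j\{\nu_n(v_j)-\psi_n(v_j)\}$ costs at most $1+Cs^{1-d/4}n^p$ in expectation. Since $s$ is arbitrary, it suffices to treat $Y$.

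The Efron–Stein inequality gives
$$\operatorname{var}Y\le2\,\mathbb E\max_j\sum_iv_j(X_i)^2+Cn^p=O(n^p).$$
Here we bounded the expected maximum by $\log\sum_j\mathbb E\exp\sum_iv_j(X_i)^2$, and used $e^t\le1+2t$ on $[0,1]$. Thus $Y=\mathbb EY+o_p(n^p)$.

Let $\beta=a_n^{-1/4}$ and $F(y)=\beta^{-1}\log\sum_je^{\beta(y_j-\psi_n(v_j))}$. This differs from the corresponding maximum by at most $\beta^{-1}\log N=o(n^p)$. The weights $\omega_j=\partial_jF$ satisfy

$$
|D^3F(y)[a,b,b]|\le2\beta^2\|a\|_\infty\sum_j\omega_j(y)b_j^2,\qquad
\omega_j(y+a)\le e^{2\beta\|a\|_\infty}\omega_j(y). \tag{3.2}
$$

Let $W_i=(v_j(X_i)-\int v_jf)_j$ have covariance $\Sigma$, and let $\xi\sim N(0,n\Sigma)$ be independent of the sample. Set $Y_t=\sqrt t\sum_iW_i+\sqrt{1-t}\,\xi$. Gaussian integration by parts gives

$$
\frac d{dt}\mathbb EF(Y_t)=\frac12\sum_i\mathbb E\big\{t^{-1/2}\nabla F(Y_t)^TW_i-\operatorname{tr}(\Sigma\nabla^2F(Y_t))\big\}.
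$$

Expand the $i$th term about $Y_t-\sqrt tW_i$, which is independent of $W_i$. The gradient term has mean zero, and the Hessian terms cancel. Write $\Sigma=\mathbb EW'W'^T$ for an independent copy $W'$ of $W_i$. Then (3.2) and independence bound the expected remainders by $C\beta^2a_n\max_j\Sigma_{jj}$.

The total error is at most $C\beta^2a_nn^p=o(n^p)$. Finally, $(\sqrt nZ(v_j\sqrt f))_j$ has the law of $\xi$ plus an independent centred vector. Adding this vector cannot decrease an expected maximum. □

The last lemma places nearby components in the classes $\mathscr C$. Let $\chi$ be a smooth function with values in $[0,1]$ and compact support in the open unit cube. Write $\chi_Q$ for its rescaling to a cube $Q$.

**Lemma 3.4.** *Let $g^*\in\mathscr D$, with associated matrices $B_j$. Suppose each nonzero component has a second-order expansion at $x$, and let $T_j$ be the quadratic Taylor polynomial of $g_j^*$ there. Fix $\eta>0$. If $Q$ is centred at $x$ and its side $\ell$ is small enough, then*

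$$
\chi_Q(g_j-T_j)\in\mathscr C\big(f(x)\{B_j(x)+\eta I\},Q\big)
$$

*for all $j$ and all $g\in\Theta$ with $\|g-g^*\|_\infty<\ell^3$.*

*Proof.* All estimates are uniform in $g$ as $\ell\to0$. On the concentric cube of side $3\ell$, the function $y=g_j-T_j$ is $o(\ell^2)$.

If $g_j^*\ne0$, then $\varphi_j$ is within $O(\ell^2)$ of the tangent to $\varphi_j^*$ at $x$ on this cube. By convexity, $\nabla\varphi_j=\nabla\varphi_j^*(x)+O(\ell)$ on the cube of side $2\ell$. Also,
$$\nabla^2T_j=g_j^*(x)\nabla\varphi_j^*(x)\nabla\varphi_j^*(x)^T-f(x)B_j(x).$$
So (2.3) gives $\nabla^2y\preceq f(x)B_j(x)+o(1)I$ there. If $g_j^*=0$, the same bound follows from (2.3) and (L).

An upper bound on the Hessian, together with $y=o(\ell^2)$, implies $\nabla y=o(\ell)$ on $Q$. Thus the terms of $\nabla^2(\chi_Qy)$ containing derivatives of $\chi_Q$ are $o(1)$. The result follows because $0\le\chi_Q\le1$ and $B_j(x)\succeq0$. □

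### 3.2 Lower bound

**Proposition 3.5.** *Let $g\in\mathscr D$, let $\mathscr N$ be a neighbourhood of $g$ in $\Theta$, and let $\epsilon>0$. With high probability, $\sup_{\mathscr N}\Lambda_n\ge\{J(g)-\epsilon\}n^p$.*

*Proof.* Put $b=n^{-1/(d+4)}$ if $d\le3$, and $b=n^{-1/d}$ if $d\ge5$. Then $e_n=n^pb^d$ equals $1$ and $b^2$ respectively. Fix $L$ and $R$. From a grid of open cubes of side $Lb$, retain those whose closures lie in $\mathbb B_R$ and avoid all spheres of integer radius about the origin.

For a retained cube $Q$, call $\tilde g=(g_je^{t_j})_j$ admissible if it has log-concave components, and each $t_j$ is continuous, compactly supported in $Q$ and bounded in absolute value by $b^2\log n$. Let $Y_Q\ge0$ be the supremum of $\Lambda_n(\tilde g;Q)$ over admissible $\tilde g$.

*Combining cubes.* Modifications in different cubes can be made simultaneously, because convexity is local. They preserve (L). Indeed, along a chord of $\mathbb B_r$, the slopes of a convex function lie between the end slopes, and these have not changed.

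The combined tuple is within a factor $1+o(1)$ of $g$. After division by its total mass $\mu$, it therefore satisfies (E) and lies in $\mathscr N$ for large $n$. Normalization does not decrease $\Lambda_n$, since $\log\mu\le\mu-1$. Hence
$$\sup_{\mathscr N}\Lambda_n\ge\sum_QY_Q.$$
Changing one observation changes this sum by at most $2b^2\log n$. Its variance is thus $O(nb^4\log^2n)=o(n^{2p})$, and it remains to bound its mean.

*One cube.* Almost every $x\in\mathbb B_R$ lies in a retained cube $Q_n=z_n+bQ_0$ for all large $n$, where $Q_0=(0,L)^d$, and is a point of second-order expansion for all the $\varphi_j$. Fix such an $x$. Take $\theta\in(0,1)$ and $u=\sum_ju_j$, with $u_j\in\mathscr C(\theta B_j(x),Q_0)$.

We leave component $j$ unchanged if $u_j=0$. Otherwise $A=\nabla^2\varphi_j(x)$ is positive definite. Put $s=u_j/w_j(x)$, so that $\Psi(y)=y^TAy/2-s(y)$ is strongly convex. After subtraction of an affine function, $b^{-2}\varphi_j(z_n+by)$ becomes a convex function $\Phi_n(y)$ converging locally uniformly to $y^TAy/2$. Its subgradients also converge locally uniformly.

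Define $s_n$ by requiring $\Phi_n-s_n$ to be the greatest convex minorant of $\Phi_n-s$ on the closure of $Q_0$. Since $\Phi_n-s\to\Psi$ uniformly and $\Psi$ is convex, $s_n\to s$ uniformly.

We claim that $s_n$ has compact support in $Q_0$ for large $n$. Fix $\rho>0$, and consider points at distance at least $\rho$ from the support of $s$. Supporting planes of $\Phi_n$ at these points converge uniformly to tangent planes of $\Psi$. By strong convexity, they eventually lie below $\Phi_n-s$ on the support of $s$. They also do so off that support. Hence $s_n$ vanishes at all these points, which proves the claim.

Taking $t_j(z_n+by)=b^2s_n(y)$ now gives an admissible tuple $\tilde g$, whose mixture density satisfies
$$\log\frac{\sum_j\tilde g_j}f(z_n+by)=b^2\{u(y)+o(1)\}$$
uniformly in $y$. Apply (2.1).

- If $d\le3$, the central limit theorem shows that $\Lambda_n(\tilde g;Q_n)$ converges in law to $G(\sqrt{f(x)}\,u)$.
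- If $d\ge5$, the Poisson limit theorem shows that $b^{-2}\Lambda_n(\tilde g;Q_n)$ converges in law to the compensated Poisson integral of $u$ at intensity $f(x)$.

The convergence is joint for finitely many $u$. Since $Y_{Q_n}\ge0$, we may take finite maxima and apply Fatou's lemma to obtain

$$
\liminf_n\frac{\mathbb EY_{Q_n}}{e_nL^d}\ge
\begin{cases}
L^{-d}\,V\big(\theta f(x)^{1/2}\mathbf B(x),Q_0\big),&d\le3,\\
L^{-d}\,V\big(\theta f(x)^{-2/d}\mathbf B(x),f(x)^{1/d}Q_0\big),&d\ge5.
\end{cases}
$$

As $L\to\infty$, the right side tends to $\theta^qf(x)^p\gamma(\mathbf B(x))$.

Finally, $n^{-p}\sum_Q\mathbb EY_Q$ is the integral over $x$ of the ratio on the left. Apply Fatou's lemma first in $n$ and then in $L$, and let $\theta\uparrow1$ and $R\to\infty$. □

### 3.3 Upper bound

**Proposition 3.6.** *For every $g^*\in\mathscr D$ and $\epsilon>0$, there is an open neighbourhood $\mathscr N$ of $g^*$ such that, with high probability, $\sup_{\mathscr N}\Lambda_n\le\{J(g^*)+\epsilon\}n^p$.*

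*Proof.* By Lemma 3.1, it suffices to bound $\Lambda_n(g;\mathbb B)$ for a large fixed ball $\mathbb B$, and to consider only $g$ with $h(\bar g,f)\le C_0\delta_n$. Write $y=\bar g-f$. Then $\|y\|_2\le C\delta_n$, and by compactness $\|y\|_\infty\to0$ uniformly over these $g$.

Fix a small $\eta>0$. Constants $C$ may depend on $\mathbb B$, but not on $\eta$. Choose $\chi$ within $L_2$ distance $\eta$ of one on the unit cube. We apply Lemma 3.4, the Lebesgue differentiation theorem and the Vitali covering theorem. They provide a neighbourhood $\mathscr N$ and finitely many disjoint cubes $Q\subseteq\mathbb B$, covering all but $\eta^2$ of its volume, with the following properties. Here $x_Q$ is the centre of $Q$ and $f_Q=f(x_Q)$.

1. We have $|f/f_Q-1|\le\eta$ on $Q$.
2. We have $\sum_Qf_Q^p\,\gamma(\mathbf B(x_Q))|Q|\le J(g^*)+C\eta$.
3. There are fixed polynomials $T_{Q,j}$ and matrices $B'_{Q,j}$ such that
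$$u_{Q,j}=\chi_Q(g_j-T_{Q,j})/f_Q\in\mathscr C(B'_{Q,j},Q)\quad\text{for all }g\in\mathscr N.$$
If $B_j(x_Q)$ is nonsingular, then $B'_{Q,j}=(1+\eta)B_j(x_Q)$. Otherwise $\det B'_{Q,j}\le\eta^d$.

For the third property, the tolerance in Lemma 3.4 is chosen separately at each point. Observe that $\chi_Qy/f_Q-\sum_ju_{Q,j}$ does not depend on $g$.

*Case 1: $d\ge5$.* Since $\log(1+t)\le t$,
$$\Lambda_n(g;\mathbb B)\le\nu_n(\mathbb 1_{\mathbb B}\,y/f).$$
By bounded differences, the supremum of the right side is within $O_p(\sqrt n)=o_p(n^p)$ of its mean.

Put $\zeta=\sum_Q\chi_Q/f_Q$. The multiplier $\mathbb 1_{\mathbb B}/f-\zeta$ has $L_2$ norm at most $C\eta$. Its products with the functions $y$ satisfy (T3), with $a$ equal to $C$ times its empirical norm. By symmetrization, replacing $\mathbb 1_{\mathbb B}\,y/f$ with $\zeta y$ costs at most $C\eta n^p$ in the expected supremum. What remains is at most
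$$\sum_{Q,j}\mathbb E\sup_{u\in\mathscr C(B'_{Q,j},Q)}\nu_n(u).$$

These classes are bounded, so replacing the sample by a Poisson process of intensity $nf$ costs $O(\sqrt n)$. Next, raise the intensity on $Q$ to $\rho=(1+\eta)nf_Q$ by adding an independent compensated Poisson process. By Jensen's inequality, this cannot decrease the expected supremum. Dilation by $\rho^{1/d}$ now bounds each term by
$$\rho^{1-2/d}|Q|\,\kappa_d(\det B'_{Q,j})^{1/d}.$$
By Proposition 2.2 and properties 2 and 3, the total is at most $\{J(g^*)+C\eta\}n^p$.

*Case 2: $d\le3$.* Apply Lemma 3.3 to (2.1), with $v=\mathbb 1_{\mathbb B}\log(1+y/f)$. This time put $\zeta=\sum_Q\chi_Q/\sqrt{f_Q}$. As $\zeta^2\le(1+\eta)/f$, for large $n$ we have
$$n\int(e^v-1-v)f\ge\tfrac n2\|\zeta y\|_2^2-C\eta n^p.$$

The map $y\mapsto v\sqrt f-\zeta y$ is $C\eta$-Lipschitz from the supremum norm to $L_2$ for large $n$, because $\|\mathbb 1_{\mathbb B}f^{-1/2}-\zeta\|_2\le C\eta$ and $\|y\|_\infty\to0$. Its values have $L_2$ norm at most $C\delta_n$. By (2.2), replacing $v\sqrt f$ with $\zeta y$ in the noise term costs at most $C\eta^{d/4}n^p$. It therefore remains to bound $\mathbb E\sup_gG(\sqrt n\,\zeta y)$.

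Write $\sqrt n\,\zeta y=u+z$, where $u$ is the sum of $\sqrt{nf_Q}\,u_{Q,j}$ over the pairs for which $B_j(x_Q)$ is nonsingular. Then $\|u+z\|_2\le Cn^{p/2}$ and
$$u\in\mathscr U=\sum_Q\mathscr C\big((1+\eta)\sqrt{nf_Q}\,\mathbf B(x_Q),Q\big).$$
The function $z$ is a fixed function plus the singular terms. By Lemma 2.1, its possible values have entropy at most $(C\eta\sqrt n/t)^{d/2}$ at radius $t$, in the supremum norm and hence in $L_2$.

Take an $L_2$ net of these values of radius $\sqrt\eta\,n^{p/2}$. By (2.2), its size $N$ satisfies $\log N\le C\eta^{d/4}n^p$. Replacing $z$ with its nearest net point $z'$ changes the quadratic part of $G$ by at most $C\sqrt\eta\,n^p$. By (2.2), the same bound holds for the expected largest change in the noise term.

For each net point, let
$$F_{z'}=\sup\{G(u+z'):u\in\mathscr U,\ \|u+z'\|_2\le Cn^{p/2}\}.$$
Lemma 3.2, applied on each cube, gives
$$\mathbb EF_{z'}\le(1+\eta)^qn^p\sum_Qf_Q^p\,\gamma(\mathbf B(x_Q))|Q|\le\{J(g^*)+C\eta\}n^p,$$
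where we used $q=2p$. By Gaussian concentration, $F_{z'}-\mathbb EF_{z'}$ is sub-Gaussian with variance parameter $Cn^p$. Maximizing over the net therefore adds at most $C\sqrt{n^p\log N}\le C\eta^{d/8}n^p$ to the expectation.

In both cases the total error is at most $C\eta^{1/8}n^p+o_p(n^p)$. Choose $\eta$ small enough. □

### 3.4 Proof of Theorem 2.3

Let $\mathscr N$ be the neighbourhood in Proposition 3.6. Applying Proposition 3.5 at any $g\in\mathscr N\cap\mathscr D$ shows that $J(g)\le J(g^*)+\epsilon$. Thus $J$ is upper semicontinuous.

By Lemma 3.1, each point outside $\mathscr D$ has a neighbourhood on which $n^{-p}\sup\Lambda_n\to-\infty$ in probability. Let $F\subseteq\Theta$ be closed. A finite cover by these two kinds of neighbourhood shows that, for any real $a>\sup_{F\cap\mathscr D}J$, we have $\sup_F\Lambda_n\le an^p$ with high probability.

Taking $F=\Theta$ and using Proposition 3.5 proves convergence of the maximum. Now let $F$ be the set of points at distance at least $\epsilon$ from $\mathscr M$. Upper semicontinuity gives $\sup_{F\cap\mathscr D}J<\max J$, so $\widehat g_n\notin F$ with high probability. □

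## 4 Inference

Call a log-concave function $e^{-\varphi}$ *regular* if $\varphi\in C^2(\mathbb R^d)$ and $\lambda I\preceq\nabla^2\varphi\preceq\lambda^{-1}I$ for some $\lambda>0$. A regular function satisfies (L) with strict inequality once $c$ is large.

### 4.1 Application to partially labelled data

Suppose all components of $g^0$ are nonzero. In addition to the $X_i$, we independently observe $m=m_n\ge0$ iid pairs $(X_i',Y_i)$ with joint density $g_y^0(x)$. The full log-likelihood ratio is $\Lambda_n+L_m$, where

$$
L_m(g)=\sum_{i=1}^m\log\frac{g_{Y_i}(X_i')}{g^0_{Y_i}(X_i')}.
$$

Let $\widehat g_{n,m}$ maximize it over $\Theta$, and put $K(g)=\sum_j\int g_j^0\log(g_j^0/g_j)$.

When $m\ge1$, this model is identifiable and correctly specified. In regular parametric models of this kind, unlabelled data help (Castelli and Cover, 1996). Here they can destroy consistency.

**Theorem 4.1.** *Let $d\ne4$, and make the assumptions above and in Section 2.1.*

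*(a) If $m/n^p\to\tau\in[0,\infty)$, the distance from $\widehat g_{n,m}$ to the set of maximizers of $J-\tau K$ over $\mathscr D$ tends to zero in probability. Here $0\cdot\infty=0$.*

*(b) If $m/n^p\to\infty$, then $\widehat g_{n,m}\xrightarrow{p}g^0$. The maximizer of $L_m$ alone is consistent whenever $m\to\infty$.*

*(c) Suppose the true components are regular, the normalized component densities are not all equal, and the matrices $\nabla^2\varphi_1^0(x),\dots,\nabla^2\varphi_k^0(x)$ are proportional for each $x$. Let $c$ be sufficiently large. If $m=O(n^p)$, there is an $\epsilon>0$ such that, with high probability, $\widehat g_{n,m}$ is at distance at least $\epsilon$ from every relabelling of $g^0$. Hence $\widehat g_{n,m}$ is consistent if and only if $m/n^p\to\infty$.*

Part (c) includes unlabelled clustering, with $m=0$. It covers Gaussian mixtures with proportional covariance matrices, such as densities D, E and F of Cule (2009, Section 4.1.1). For bivariate data, the threshold is $n^{1/3}$ labels.

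*Proof.* The summands of $L_m$ are continuous in $g$, with values in $[-\infty,\infty)$. They are bounded above by the integrable variable $\log\{c/g_Y^0(X')\}$. By (L), they are also bounded below by an integrable variable near any $g$ without zero components. These are exactly the points with $K(g)<\infty$.

Consider the supremum of a summand over a neighbourhood shrinking to $g$. By monotone convergence, its expectation tends to $-K(g)$. The same holds for the infimum when $K(g)<\infty$. In particular, $K:\Theta\to[0,\infty]$ is continuous.

For (a), fix $\epsilon>0$. By the law of large numbers, or by Markov's inequality when $\tau=0$, each $g$ has a neighbourhood on which, with high probability,

- $|n^{-p}L_m+\tau K(g)|\le\epsilon$ if $K(g)<\infty$;
- $n^{-p}L_m\le-1/\epsilon$ if $K(g)=\infty$ and $\tau>0$;
- $n^{-p}L_m\le\epsilon$ if $\tau=0$.

The argument of Section 3.4 now applies, provided some maximizer of $J-\tau K$ has finite $K$. This is clear when $\tau>0$. When $\tau=0$, replace any zero component by splitting a nonzero component into two equal halves. This leaves $J$ unchanged, since $\mathscr C(B/2,Q)+\mathscr C(B/2,Q)=\mathscr C(B,Q)$.

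For (b), note that $K>0$ except at $g^0$. By compactness, outside any neighbourhood of $g^0$ we have $\sup L_m\le-am$ with high probability, for some $a>0$. Both claims follow, because $\sup\Lambda_n=O_p(n^p)$ and $\Lambda_n(g^0)=L_m(g^0)=0$.

For (c), we show that $g^0$ is not a stationary point of $J$. For a decomposition with positive $C^2$ components, let $s=(\sqrt{w_1},\dots,\sqrt{w_k})$, which is a unit vector. Differentiating $g_j=fs_j^2$ gives

$$
S:=\sum_jB_j=-\nabla^2\log f+4\sum_j\nabla s_j\nabla s_j^T. \tag{4.1}
$$

Take $s$ to correspond to $g^0$. For a smooth compactly supported function $\psi$, define
$$s^t=\frac{s+t\psi e_1}{\|s+t\psi e_1\|},\qquad g_j^t=f\,(s_j^t)^2.$$
By regularity and the choice of $c$, we have $g^t\in\mathscr D$ for small $|t|$.

The bounds in (2.4), multiplied by $f^p$ and integrated, give differentiable functions of $t$ that enclose $J(g^t)$. They agree at $t=0$, by proportionality. Hence $J(g^t)$ is differentiable at zero, with the same derivative as the upper bound. Put $\rho=f^p(\det S)^{q/d}$. Using (4.1), $\dot s=\psi(e_1-s_1s)$ and $\sum_js_j\nabla s_j=0$, we find

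$$
\frac d{dt}J(g^t)\Big|_{t=0}=\frac{8\kappa_dq}d\int\rho\Big\{\nabla s_1^TS^{-1}\nabla\psi-\psi s_1\sum_j\nabla s_j^TS^{-1}\nabla s_j\Big\}.
$$

The eigenvalues of $S$ are bounded above and away from zero, $\nabla s$ grows at most linearly, and $\rho$ decays exponentially. Take $\psi=\psi_0(\cdot/R)$, where $\psi_0=1$ near the origin. As $R\to\infty$, the integral tends to
$$-\int\rho\,s_1\sum_j\nabla s_j^TS^{-1}\nabla s_j.$$
This is strictly negative, because $s$ is not constant. So the derivative is nonzero for some $\psi$.

In contrast, $K(g^t)=O(t^2)$, since it is smooth, nonnegative and zero at $t=0$. For any finite $\tau_0$, we can therefore choose $t$ with
$$a:=J(g^t)-\tau_0K(g^t)>J(g^0).$$
For every $\tau\le\tau_0$, all maximizers of $J-\tau K$ lie in the compact set $\{g\in\mathscr D:J(g)\ge a\}$. This set contains no relabelling of $g^0$. Applying (a) along subsequences completes the proof. □

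### 4.2 Choice of the number of components

Write $\Lambda_{n,k}=\max_{\Theta_k}\Lambda_n$. Hartigan (1985) showed that the likelihood ratio for an additional Gaussian component diverges. In the present model the divergence is polynomial, and the spurious clusters persist.

**Theorem 4.2.** *Let $d\ne4$ and $k\ge2$, and make the assumptions of Section 2.1.*

*(a) Suppose $f$ is a single regular log-concave density and $c$ is sufficiently large. Then $n^{-p}(\Lambda_{n,k}-\Lambda_{n,1})$ converges in probability to a strictly positive constant. For some $\epsilon>0$, the maximum likelihood estimator over $\Theta_k$ satisfies, with high probability,*
$$\sum_j\widehat\pi_j\|\widehat f_j-f\|_1\ge\epsilon.$$

*(b) Let $\widehat k$ maximize $\Lambda_{n,l}-l\lambda_n$ over $1\le l\le k$. Let $k_0$ be the least $l$ for which $f$ has a decomposition in $\Theta_l$. If $\lambda_n/n^p\to\infty$ and $\lambda_n/n\to0$, then $\mathbb P(\widehat k=k_0)\to1$. If $\lambda_n=o(n^p)$, then $\mathbb P(\widehat k>1)\to1$ in the setting of (a).*

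*Proof.* Write $f=e^{-\varphi}$. By (2.4), every decomposition $(\pi_1f,\dots,\pi_kf)$ has the value
$$J_1=\kappa_d\int f^p(\det\nabla^2\varphi)^{q/d}.$$
This is also the limit of $n^{-p}\Lambda_{n,1}$. Now take $w_1=1/(1+e^{x_1})$ and $w_2=1-w_1$, with any other components zero. For large $c$, this defines an element of $\mathscr D$ with
$$\nabla^2\varphi_1=\nabla^2\varphi_2=\nabla^2\varphi+w_1w_2\,e_1e_1^T.$$
By (2.4), its value exceeds $J_1$. Thus $\max J>J_1$, and the continuous function $\sum_j\|g_j-f\int g_j\|_1$ is positive on the compact set $\mathscr M$. Theorem 2.3 gives (a).

For (b), regard $\Theta_l$ as a subset of $\Theta_k$ by adding zero components. If $l<k_0$, compactness and Lemma 3.1 give $\Lambda_{n,l}\le-an$ with high probability, for some $a>0$. If $l\ge k_0$, then $0\le\Lambda_{n,l}=O_p(n^p)$. This proves consistency. The final claim follows from (a). □

## 5 Conclusion

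Under (L) and (E), and for $d\ne4$, the global maximum likelihood fit of a log-concave mixture approaches a deterministic set of decompositions. This set is determined by curvature, and it can exclude the decomposition that generated the data. The preference has strength $n^p$ on the log-likelihood scale, which is the scale that labels or a penalty must overcome.

Several questions remain open. We have not treated the critical dimension $d=4$ or removed (L), and the set $\mathscr M$ may depend on $c$. We do not claim that the maximizer of $J$ is unique. Finally, our results concern global maximizers, and say nothing about the local maxima at which an EM-style algorithm may stop.
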